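# Exact Products Inside Approximate Ones: Tight Exponents for Structure-Aware Bilinear Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling approximates a product $AB^\top=\sum_{j=1}^n a_jb_j^\top\in\mathbb R^{m\times p}$ by keeping $k$ of its terms. Its error is determined by the interaction matrix $G=(A^\top A)\circ(B^\top B)$. We ask whether a different formula, such as an inexact relative of Strassen's, can give the same guarantee with fewer multiplications. We consider all randomized bilinear algorithms whose formula depends on the input only through $G$. To reach mean-square relative error $\varepsilon$ on every input with structure ratio at most $\rho$, where $\rho\ge4/n$, such an algorithm needs $\Omega((1-\varepsilon)^3)$ times the asymptotic cost of an *exact* $m\times k\times p$ product, with $k=\min\{n,mp,\lceil n\rho/\varepsilon\rceil\}$. One exact product of this size suffices. In particular, for square matrices and $\rho=1$, every fixed error $\varepsilon<1$ requires the full exponent $\omega$ in this model. We also determine the exponent for square matrices when only a polynomially small share of the product is to be captured. For square Gaussian inputs we obtain the exponent $\omega$ under a restriction on how the formula mixes indices, which sampling, sketching and linear compressed multiplication all satisfy. The proofs extract an exact product from an approximate formula, using a separation lemma from the recent proof that $\omega\le9/4$.

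**Keywords:** Approximate Matrix Multiplication, Interaction Matrix, Structure Ratio, Lower Bounds, Tensor Rank, Matrix Multiplication Exponent

## 1 Introduction

There are two classical ways to save work in a matrix product. Sampling and sketching shorten the inner dimension and accept an error (Drineas et al., 2006; Sarlós, 2006). Bilinear identities in the style of Strassen remove multiplications and make no error. The two can be used in sequence: first reduce to $k$ terms, then sum those terms with a fast exact algorithm.

The paper *Unveiling the Hidden Structure* (cited below as UHS) studies the first step. It expresses the best $k$-term error as a sparse quadratic program in the interaction matrix $G$, and bounds it using the structure ratio $\rho_G=\operatorname{Tr}(G)/\mathbf 1^\top G\mathbf 1$. Its bound shows that about $n\rho_G/\varepsilon$ terms give squared relative error $\varepsilon$.

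A count of terms does not tell us the cost of approximation, because an algorithm need not work with whole terms. It could keep a different part of each outer product, distort those parts, and share multiplications among them. Inexact bilinear formulas have been studied as a way to outperform exact ones (Karppa & Kaski, 2019; Alman & Zhang, 2023).

We show that this freedom does not lower the exponent of guarantees stated in terms of $\rho_G$. We call a randomized bilinear algorithm *structure-aware* if it chooses its formula from $G$ alone. The choice is free of charge, and may even involve solving the sparse quadratic program.

Our contributions are:

- **A passage from approximate to exact products.** If $r$ multiplications compute $\sum_j\Psi_j(a_jb_j^\top)$, for arbitrary linear operators $\Psi_j$, then $r\ge(\sum_j\operatorname{rank}\Psi_j)^{\omega/3}$ (Theorem 4.1).
- **The optimal exponent for structure-aware algorithms.** When $\rho\ge4/n$ and the relative error is bounded away from one, selecting terms and multiplying them exactly is optimal in the exponent (Theorem 4.2). For square matrices and error polynomially close to one, sampling in all three dimensions is optimal (Theorem 4.3).
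- **A computable lower bound for individual instances.** A semidefinite program in $G$ bounds the error of every structure-aware algorithm. For nonsingular $G$, its value is within the normalized condition number of the best $k$-term error (Proposition 4.4).
- **A lower bound for random inputs.** For square Gaussian matrices, the exponent remains $\omega$ if the formula has little two-way mixing in at least one of its three indices (Theorem 4.5).

These results compare approximate with exact multiplication. They do not determine the value of $\omega$. We also do not settle the Gaussian problem for unrestricted formulas.

Section 2 defines the model, and Section 3 discusses earlier work. Section 4 states the results, and Section 5 gives consequences and limitations. Complete proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 From Scalar Weights to Operator Weights

Let $A=(a_1|\cdots|a_n)\in\mathbb R^{m\times n}$ and $B=(b_1|\cdots|b_n)\in\mathbb R^{p\times n}$. The interaction matrix $G=(A^\top A)\circ(B^\top B)$ is the Gram matrix of the terms $a_jb_j^\top$. We consider only matrices $G$ that arise in the given format $(m,n,p)$. By Lemma 2.1 of UHS, the best squared error with $k$ real weights is

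$$v_k^*(G)=\min_{\|x\|_0\le k}(\mathbf 1-x)^\top G(\mathbf 1-x).\tag{1}$$

A *formula of length $r$* is a bilinear map

$$T(A,B)=\sum_{t=1}^r\langle U_t,A\rangle\,\langle V_t,B\rangle\,W_t$$

with fixed real matrices $U_t,V_t,W_t$. The length counts multiplications between quantities that depend on the input. This is the usual cost measure for fast matrix multiplication.

**Definition 2.1.** *A structure-aware algorithm with $r$ multiplications assigns to each $G$ a probability distribution on formulas of length at most $r$. On an input with interaction matrix $G$, it draws $T$ from this distribution and returns $T(A,B)$. Its error at $G$ is the supremum of $\mathbb E\|T(A,B)-AB^\top\|_F^2$ over these inputs. We write $e_r(G)$ for the infimum of this error over all such algorithms.*

Examples include uniform sampling, sampling with probabilities proportional to $\|a_j\|\|b_j\|$, and any method that minimizes (1) greedily or exactly.

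For linear operators $\Psi,\Phi$ on $\mathbb R^{m\times p}$, put

$$\tau(\Psi)=\frac{\operatorname{Tr}\Psi}{mp},\qquad\langle\Psi,\Phi\rangle_\tau=\tau(\Psi^\top\Phi),\qquad\zeta(\Psi)=\frac{\operatorname{rank}\Psi}{mp}.$$

Cauchy–Schwarz for the singular values gives the first inequality below, and the second follows from it:

$$|\tau(\Psi)|\le\sqrt{\zeta(\Psi)}\,\|\Psi\|_\tau,\qquad\|I-\Psi\|_\tau^2\ge1-\zeta(\Psi).\tag{2}$$

For a tuple $\Psi=(\Psi_1,\dots,\Psi_n)$, define

$$T_\Psi(A,B)=\sum_{j=1}^n\Psi_j(a_jb_j^\top),\qquad f_G(\Psi)=\sum_{j,l}G_{jl}\langle I-\Psi_j,I-\Psi_l\rangle_\tau.$$

When $\Psi_j=x_jI$, the quantity $f_G(\Psi)$ is the objective in (1). General operator weights describe the whole model.

**Lemma 2.2.** *Let $G$ have positive diagonal. If a structure-aware algorithm with $r$ multiplications has error $e<\infty$ at $G$, then some $T_\Psi$ has a formula of length at most $r$ and satisfies $f_G(\Psi)\le e$. Conversely, a formula of length $r$ for $T_\Psi$ gives an algorithm with $r$ multiplications and error $f_G(\Psi)$ at $G$.*

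*Proof.* See Appendix A.1. $\square$

### 2.2 The Structure Ratio and the Cost of Exact Products

For $AB^\top\ne0$, the structure ratio is $\rho_G=\operatorname{Tr}(G)/\|AB^\top\|_F^2\ge1/n$. Let $r^*(\rho,\varepsilon)$ be the fewest multiplications with which a structure-aware algorithm achieves

$$\mathbb E\|T(A,B)-AB^\top\|_F^2\le\varepsilon\|AB^\top\|_F^2\quad\text{whenever }\rho_G\le\rho.\tag{3}$$

Let $R(m,n,p)$ be the least length of a formula for the exact product. Its asymptotic version is

$$\widetilde R(m,n,p)=\lim_{N\to\infty}R(m^N,n^N,p^N)^{1/N}.$$

We use the standard rectangular exponent $\omega(x,y,z)$, defined for $x,y,z\ge0$ (Lotti & Romani, 1983; Bürgisser et al., 1997, Chapter 15). It is the same over $\mathbb R$ and $\mathbb C$, and it satisfies

$$R(\lceil n^x\rceil,\lceil n^y\rceil,\lceil n^z\rceil)=n^{\omega(x,y,z)+o(1)},\qquad\ln\widetilde R(m,n,p)=\omega(\ln m,\ln n,\ln p).$$

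It is symmetric, nondecreasing, convex, positively homogeneous, and at most $x+y+z$. With $\omega=\omega(1,1,1)$, these properties give, for $m'\le m$, $n'\le n$ and $p'\le p$,

$$\widetilde R(m,n,p)\ge(mnp)^{\omega/3},\qquad\widetilde R(m,n,p)\le\frac{mnp}{m'n'p'}\,\widetilde R(m',n',p').\tag{4}$$

## 3 Related Work

**Sampling and Sketching.** Importance sampling with $k$ terms has mean-square error at most $\frac1k(\sum_j\sqrt{G_{jj}})^2$ (Drineas et al., 2006). Sketching to dimension $k$ gives $O(\|A\|_F^2\|B\|_F^2/k)$ (Sarlós, 2006). Pagh (2013) instead compresses each outer product. UHS analyzes weighted sampling without replacement, and our upper bounds use its calculation. Clarkson and Woodruff (2009) prove lower bounds on the space needed for approximate multiplication in a stream, which is a different resource from ours.

**Inexact Bilinear Formulas.** Malik and Becker (2019) randomize inexact formulas to remove their bias. Karppa and Kaski (2019) use formulas that omit some scalar products for Boolean multiplication. Alman and Zhang (2023) allow spurious products as well, and obtain algorithms for finding correlated vectors. Pratt et al. (2025) combine convolutions with sketching to improve the classical trade-off between time and error. Over finite fields, Hirahara and Shimizu (2025) correct algorithms that get a fraction of the entries right. An approximation in Frobenius norm may get every entry wrong.

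**From Imperfect Formulas to Exact Ones.** Bini (1980) shows that formulas of a fixed size whose error tends to zero give exact algorithms with the same exponent. Schönhage (1981) treats products of matrices with prescribed zero entries. Cohn and Umans (2013) allow a nonzero weight on each scalar product, and bound $\omega$ in terms of the resulting exponent $\omega_s$. Table 1 compares these results with ours.

| Permitted imperfection | Conclusion | Reference |
|---|---|---|
| Error tending to zero at fixed size | $r\ge(mnp)^{\omega/3}$ | Bini (1980) |
| Zero input entries, leaving $D$ scalar products | $r\ge D^{\omega/3}$ | Schönhage (1981) |
| A nonzero weight on each scalar product | $\omega\le(3\omega_s-2)/2$ | Cohn & Umans (2013) |
| Any operator on each outer product, total rank $D$ | $r\ge D^{\omega/3}$ | Theorem 4.1 |

Table 1: Consequences of imperfect formulas for exact multiplication. Here $r$ is the length of the formula.

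**Positioning of This Work.** Lemma A.2 below is the separation construction from the proof that $\omega\le9/4$ (OpenAI, 2026). We include its short proof. The case of Theorem 4.1 in which all $\Psi_j$ are invertible, which includes the Cohn–Umans setting, follows directly from that construction, and we claim no credit for it. We also use Borel-fixed degenerations, familiar in the study of border rank (Landsberg & Michałek, 2017), and the extraction of a diagonal from a quadratic form (Frangioni & Gentile, 2007). The idea that an accuracy requirement constrains the form of a multiplication algorithm goes back to Miller (1975). Our contribution is the reduction from mean-square guarantees to ranks of operator weights, the extraction of an exact product from unrelated singular operators, and the resulting matching bounds.

## 4 Main Results

Lemma 2.2 and inequality (2) suggest that an accurate algorithm needs operator weights of large rank. We first show that large rank alone forces a formula to contain a large exact product.

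### 4.1 Exact Products from Operator Weights

Write $H_m=\sum_{i\le m}1/i$. A bilinear map has *border rank* at most $r$ if it is a limit of complex formulas of length $r$.

**Theorem 4.1** (Extraction of an Exact Product). *Suppose that $T_\Psi$ has border rank at most $r$. Let $0\le d_j\le\operatorname{rank}\Psi_j$ be integers with $D=\sum_jd_j>0$.*

1. *We have $r\ge D^{\omega/3}$.*
2. *If $k\ge1$ of the operators satisfy $\zeta(\Psi_j)\ge\delta>0$, then $\widetilde R(m,k,p)\le12r/\delta^2$.*
3. *There are $m'\le m$, $n'\le n$ and $p'\le p$ such that*
$$m'p'\le\max_jd_j,\qquad m'n'p'\ge\frac D{H_mH_p},\qquad\widetilde R(m',n',p')\le3r.$$

*Proof.* Each summand of $T_\Psi$ degenerates to a smaller exact outer product. The summands share one output, so their changes of coordinates may conflict. The separation lemma gives each summand its own output and restores the inner dimension, at a cost that cancels up to a factor of three. See Appendix A.2. $\square$

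### 4.2 Tight Bounds in Terms of the Structure Ratio

**Theorem 4.2** (Optimality of Term Selection). *Let $\rho\ge4/n$ and $0<\varepsilon<1$, and put $k=\min\{n,mp,\lceil n\rho/\varepsilon\rceil\}$. The fewest multiplications with which a structure-aware algorithm achieves (3) satisfy*

$$\frac{(1-\varepsilon)^3}{50000}\,\widetilde R(m,k,p)\ \le\ r^*(\rho,\varepsilon)\ \le\ R(m,k,p).\tag{5}$$

*Proof.* See Appendix A.4. $\square$

**Discussion and Interpretation.** When $m,k,p$ grow as fixed powers of $n$ and $\varepsilon$ is bounded away from one, the two sides of (5) differ by a factor $n^{o(1)}$. For example, take $m=p=n$, $\rho=n^{\kappa-1}$ with $\kappa>0$, and fixed $\varepsilon$. Then

$$r^*(\rho,\varepsilon)=n^{\omega(1,\,\min\{\kappa,1\},\,1)+o(1)}.$$

Thus $n\rho$ acts as the effective inner dimension. Strong cancellation is not needed to make approximation as costly as exact multiplication, since this already happens at $\rho=1$. Unless $k=mp$, the upper bound is attained by uniform sampling with a common weight, which never computes $G$.

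When only a small share of the product is wanted, it also pays to discard rows and columns of the output.

**Theorem 4.3** (The Low-Accuracy Regime). *Let $m=p=n$. Fix $\kappa>0$ and $0<s<1$, and put $\rho=n^{\kappa-1}$ and $\varepsilon=1-n^{-2(1-s)}$. For structure-aware algorithms, $r^*(\rho,\varepsilon)=n^{\eta+o(1)}$, where*

$$\eta=\begin{cases}\omega(s,\kappa,s),&\kappa\le s,\\[2pt]\min\left\{\dfrac{2s+\kappa}3\,\omega,\ \ \omega(s,1,s)\right\},&\kappa\ge s.\end{cases}\tag{6}$$

*The exponent is attained by sampling all three index sets uniformly and multiplying the selected submatrices exactly.*

*Proof.* See Appendix A.5. $\square$

As the structure ratio grows, the optimal sample passes through three shapes. It first has a short inner dimension, then becomes a cube, and finally keeps the whole inner dimension. For $s<1/2$ we have $\eta<2$, so even one complete outer product would be too expensive.

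### 4.3 A Lower Bound for Each Interaction Matrix

Define

$$\ell_k(G)=\max_{\substack{\Lambda\text{ diagonal}\\0\preceq\Lambda\preceq G}}\ \min_{|S|=k}\ \sum_{j\notin S}\Lambda_{jj}.$$

The objective is the sum of the $n-k$ smallest diagonal entries of $\Lambda$, so this is a semidefinite program.

**Proposition 4.4** (Instance Bound). *Let $G$ have positive diagonal, and let $1\le k\le n$ and $0<\delta<1$. Then*

$$e_r(G)\le v_k^*(G)\quad\text{if }r\ge R(m,k,p),$$

$$e_r(G)\ge(1-\delta)\,\ell_k(G)\quad\text{if }r<\tfrac{\delta^2}{12}\,\widetilde R(m,k,p).$$

*If $\alpha\operatorname{diag}(G)\preceq G\preceq\beta\operatorname{diag}(G)$ with $\alpha>0$, then $\ell_k(G)\ge(\alpha/\beta)\,v_k^*(G)$.*

*Proof.* See Appendix A.6. $\square$

For well-conditioned $G$, the value $v_k^*(G)$ is therefore a benchmark for every structure-aware algorithm of comparable cost, whether or not it selects terms.

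### 4.4 Random Inputs

We now require accuracy only on average, and restrict how a formula mixes indices. Write $T(A,B)=\sum_{j,j'}T_{jj'}(a_j,b_{j'})$. There is a dependence relation for each of the three index sets:

- An inner index $j$ *reads* $j'$ if $T_{jj'}\ne0$.
- A row index $i$ *reads* $i'$ if row $i$ of the output depends on row $i'$ of $A$.
- A column index $l$ *reads* $l'$ if column $l$ of the output depends on row $l'$ of $B$.

We say that $T$ has *leakage at most $\Delta$* if at least one of the three index sets can be ordered so that each index reads at most $\Delta$ later ones. This is a condition on the map $T$ and does not restrict intermediate computations.

Every $T_\Psi$ has leakage zero, including Pagh's linear estimator. So does every sketch $ASS^\top B^\top$. If the rows of $B$ are examples in a batch or tokens in a sequence, any formula that treats them independently or causally also has leakage zero.

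**Theorem 4.5** (Random Inputs). *Let $A$ and $B$ be independent, each with centered, uncorrelated entries of variance one. Let $T$ be a random formula, independent of $(A,B)$, of length at most $r$ and leakage at most $\Delta$. Suppose that*

$$\mathbb E\|T(A,B)-AB^\top\|_F^2\le(1-\theta)\,\mathbb E\|AB^\top\|_F^2$$

*for some $\theta>0$. Then, with $H=1+\ln\max\{m,n,p\}$,*

$$r\ge\left(\frac{\theta\,mnp}{\Delta+1}\right)^{\omega/3}\qquad\text{and}\qquad r\ge\frac{\theta\,\widetilde R(m,n,p)}{3(\Delta+1)H^2}.\tag{7}$$

*Proof.* See Appendix A.7. $\square$

For square matrices and $\Delta=n^{o(1)}$, the first bound is attained up to $n^{o(1)}$ by multiplying submatrices of side $\lceil\theta^{1/3}n\rceil$ exactly.

The theorem also applies to independent Haar orthogonal matrices scaled by $\sqrt n$. Their Gram matrices are constant. On these inputs, the bound therefore holds even if the formula is chosen after inspecting column norms, leverage scores, $A^\top A$ and $B^\top B$.

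## 5 Consequences and Limitations

**The Classical Guarantees.** Both standard error bounds require essentially an exact product with inner dimension $k$.

**Corollary 5.1.** *Let $2\le k\le n$.*

1. *If $k\le mp$, a structure-aware algorithm with mean-square error at most $\frac1k(\sum_j\|a_j\|\|b_j\|)^2$ on every input needs $\Omega(\widetilde R(m,k,p))$ multiplications.*
2. *An input-independent random formula with leakage at most $\Delta$ and mean-square error at most $\frac1k\|A\|_F^2\|B\|_F^2$ on every input needs $\Omega\big(\widetilde R(m,k,p)/((\Delta+1)H^2)\big)$ multiplications.*

*Proof.* See Appendix A.8. $\square$

**Implications for Algorithm Design.** Suppose that a structure-aware algorithm used $O(n^{2.24})$ multiplications and achieved $\varepsilon=0.99$ on all square inputs with $\rho_G\le1$. Then $\omega\le2.24$ would follow for exact multiplication. Likewise, a formula that beats the exponent $\omega$ at fixed accuracy on Gaussian inputs must mix polynomially many indices in all three index sets.

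**Limitations.** Lemma 2.2 uses the fact that replacing $(a_j,b_j)$ by $(ta_j,b_j/t)$ does not change $G$. An algorithm that first balances these two norms uses more information than $G$, and is outside Definition 2.1. Theorem 4.5 applies to balanced inputs, but only under its leakage assumption. We have not removed that assumption.

Algorithms that round or otherwise process individual entries nonlinearly are outside both models. For ill-conditioned $G$, we do not know whether operator weights can be asymptotically cheaper than the best scalar weights.

# A Appendix: Proofs

## A.1 Proof of Lemma 2.2

**Cross terms vanish.** Fix an input $(A,B)$ with interaction matrix $G$, and fix $j\ne l$. Multiply each pair $(a_i,b_i)$ by an independent uniform sign $s_i$. In addition, multiply $a_j$ by $t>0$ and $b_j$ by $1/t$. These changes preserve every term $a_ib_i^\top$, and hence preserve $G$ and $AB^\top$.

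Multiply the error matrix by $s_js_l$ and average over the signs. Only two summands remain, so Jensen's inequality gives

$$\mathbb E\,\big\|t\,T_{jl}(a_j,b_l)+t^{-1}T_{lj}(a_l,b_j)\big\|_F^2\le e.$$

Divide by $t^2$ and let $t\to\infty$. By Fatou's lemma, $T_{jl}(a_j,b_l)=0$ almost surely.

The same argument applies to $(UA,VB)$ for orthogonal $U,V$. Since $a_j$ and $b_l$ are nonzero, finitely many choices of $U,V$ produce nonzero multiples of all pairs of standard basis vectors. Thus $T_{jl}=0$ almost surely for all $j\ne l$. This means that $T=T_\Psi$ for a random tuple $\Psi$.

**The error is $f_G$.** Take $U,V$ independent and Haar distributed. We have $\mathbb E[Uxy^\top U^\top]=\langle x,y\rangle I/m$, and similarly for $V$. The vectors $w_j=\operatorname{vec}(Ua_jb_j^\top V^\top)$ therefore satisfy $\mathbb E[w_jw_l^\top]=G_{jl}I/(mp)$. For fixed $\Psi$,

$$\mathbb E_{U,V}\|T_\Psi(UA,VB)-UAB^\top V^\top\|_F^2=\mathbb E\Big\|\sum_j(I-\Psi_j)w_j\Big\|^2=f_G(\Psi).\tag{8}$$

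Hence $\mathbb E f_G(\Psi)\le e$, and some realization satisfies $f_G(\Psi)\le e$.

For the converse, use the random formula $U^\top T_\Psi(UA,VB)V$. It has the same length as $T_\Psi$, and (8) gives its error. $\square$

## A.2 Proof of Theorem 4.1

We identify a bilinear map $T$ with the trilinear form $\langle T(A,B),Z\rangle$ and work over $\mathbb C$.

Write $F'\trianglelefteq F$ if $F'$ is a limit of forms obtained from $F$ by linear substitutions in each of its three groups of variables. This relation, called degeneration, is transitive and respects direct sums and Kronecker products. Put

$$\langle r\rangle=\sum_{t\le r}x_ty_tz_t,\qquad\langle m,n,p\rangle=\sum_{i\le m,\ j\le n,\ l\le p}x_{ij}y_{lj}z_{il}.$$

A form has border rank at most $r$ exactly when it is a degeneration of $\langle r\rangle$. Bini's theorem states that

$$\langle m,n,p\rangle\trianglelefteq\langle r\rangle\quad\Longrightarrow\quad\widetilde R(m,n,p)\le r.\tag{9}$$

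See Bürgisser et al. (1997, Chapters 15 and 20) for these facts.

Call $Y\subseteq[m]\times[p]$ a *staircase* if $(i,l)\in Y$ implies $[i]\times[l]\subseteq Y$.

**Lemma A.1.** *Let $F(x,y,Z)=\langle\Phi(xy^\top),Z\rangle$, and let $0\le d\le\operatorname{rank}\Phi$ be an integer. There is a staircase $Y$ with $d$ cells such that $\langle m',1,p'\rangle\trianglelefteq F$ for every $(m',p')\in Y$.*

*Proof.* Assume $d>0$. The bilinear forms $F(\cdot,\cdot,Z)$ make up a subspace of $\mathbb C^m\otimes\mathbb C^p$ of dimension $\operatorname{rank}\Phi$. Choose a $d$-dimensional subspace $W$ of it.

The group of pairs of invertible upper triangular matrices is connected and solvable. It acts on the closure of the orbit of $W$ in the Grassmannian. By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point (Borel, 1991, Theorem 10.4). Let $W_0$ be such a point.

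Pairs of diagonal matrices act on the vectors $e_i\otimes e_l$ by distinct characters. Hence $W_0$ is spanned by $d$ of these vectors, indexed by a set $Y$. Invariance under upper triangular matrices makes $Y$ a staircase.

The Zariski and Euclidean closures of an orbit coincide. We can therefore choose translates of $W$, and bases of them, that converge to the coordinate basis of $W_0$. Thus

$$\sum_{(i,l)\in Y}x_iy_lz_{il}\trianglelefteq F.$$

Setting the variables outside $[m']\times[p']$ to zero leaves $\langle m',1,p'\rangle$. $\square$

**Lemma A.2** (Separation; OpenAI, 2026). *Let $F=\sum_{j=1}^kF_j(x_j,y_j,z)$. Here the $x_j$ and $y_j$ are disjoint groups of variables, and the group $z$ is shared. Then*

$$\bigoplus_{j=1}^k\big(F_j\otimes\langle1,k,1\rangle\big)\ \trianglelefteq\ \langle3k\rangle\otimes F.$$

*Proof.* By the discrete Fourier transform, $\langle3k\rangle\otimes F$ is isomorphic to

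$$\sum_{\alpha+\beta+\gamma\equiv0\ (\mathrm{mod}\ 3k)}\ \sum_{j=1}^kF_j(x_{j,\alpha},y_{j,\beta},z_\gamma).$$

For $u,v,g\in[k]$, keep the groups

$$x_j^u=x_{j,\,u-j},\qquad y_j^v=y_{j,\,-v-j},\qquad z^g=z_{2g},$$

and set all others to zero. A surviving term satisfies $u-v+2(g-j)\equiv0\pmod{3k}$. The left side has absolute value less than $3k$, so $u-v=2(j-g)$ as integers.

Multiply $x_j^u$ by $t^{ju-j^2}$, $y_j^v$ by $t^{-jv}$, and $z^g$ by $t^{g^2}$. The exponent of $t$ in a surviving term is

$$j(u-v)-j^2+g^2=(j-g)^2.$$

As $t\to0$, exactly the terms with $g=j$ and $u=v$ remain. The limit is $\sum_j\sum_uF_j(x_j^u,y_j^u,z^j)$, which is the stated direct sum. $\square$

**A common cell gives an exact product.** Apply Lemma A.1 to each pair $(\Psi_j,d_j)$, obtaining staircases $Y_j$. We claim that

$$(m',p')\text{ lies in }n'\ge1\text{ of the }Y_j\quad\Longrightarrow\quad\widetilde R(m',n',p')\le3r.\tag{10}$$

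Set the columns with the other indices to zero and apply Lemma A.2. The summands now have disjoint variables, so each can be degenerated separately. Put $Q=\langle m',1,p'\rangle\otimes\langle1,n',1\rangle=\langle m',n',p'\rangle$. We obtain

$$\langle n'\rangle\otimes Q\trianglelefteq\langle3r\rangle\otimes\langle n'\rangle.$$

We cancel $\langle n'\rangle$ as in Schönhage (1981). Applying the last relation $N$ times gives $\langle n'\rangle\otimes Q^{\otimes N}\trianglelefteq\langle(3r)^Nn'\rangle$. By (9), $\widetilde R(m',n',p')^N\le(3r)^Nn'$. Taking $N$th roots and letting $N\to\infty$ proves (10).

**Part 2.** Take $d_j=\operatorname{rank}\Psi_j$, $m'=\lceil\delta m/2\rceil$ and $p'=\lceil\delta p/2\rceil$. A staircase that omits $(m',p')$ has at most $(m'-1)p+(p'-1)m<\delta mp$ cells. So this cell lies in at least $k$ staircases. By (4) and (10),

$$\widetilde R(m,k,p)\le\frac4{\delta^2}\,\widetilde R(m',k,p')\le\frac{12r}{\delta^2}.$$

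**Part 3.** Let $N(i,l)$ count the staircases that contain $(i,l)$, and let $V=\max_{i,l}il\,N(i,l)$. Then

$$D=\sum_{i,l}N(i,l)\le V\sum_{i,l}\frac1{il}=VH_mH_p.$$

Choose a maximizing cell $(m',p')$ and put $n'=N(m',p')$. A staircase containing this cell has at least $m'p'$ cells, so $m'p'\le\max_jd_j$. Now apply (10).

**Part 1.** The $N$th Kronecker power of $T_\Psi$ has border rank at most $r^N$. It is again given by operator weights, namely $\Psi_{j_1}\otimes\cdots\otimes\Psi_{j_N}$, whose ranks sum to at least $D^N$. Part 3 and (4) give

$$\left(\frac{D^N}{(1+N\ln m)(1+N\ln p)}\right)^{\omega/3}\le3r^N.$$

Take $N$th roots and let $N\to\infty$. $\square$

## A.3 Sampling and Grouped Instances

The first lemma is the calculation behind Proposition 4.3 of UHS, with rows and columns sampled as well.

**Lemma A.3.** *Let $m'\le m$, $n'\le n$ and $p'\le p$ be positive integers. Put $g=n'/(n'+n\rho)$ if $n'<n$, and $g=1$ otherwise. Uniform sampling with $R(m',n',p')$ multiplications achieves (3) with*

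$$\varepsilon=1-\frac{m'p'}{mp}\,g.$$

*Proof.* Let $M=AB^\top$. Choose a uniform set $S$ of $n'$ inner indices, and put $X=(gn/n')\sum_{j\in S}a_jb_j^\top$. Then $\mathbb EX=gM$. If $n'<n$, put $\beta=(n'-1)/(n-1)\le n'/n$. The inclusion probabilities of single indices and of pairs give

$$\mathbb E\|X\|_F^2=g^2\frac n{n'}\big(\beta+(1-\beta)\rho_G\big)\|M\|_F^2\le g\|M\|_F^2.$$

Thus $\mathbb E\|M-X\|_F^2\le(1-g)\|M\|_F^2$. This also holds when $n'=n$.

Compute $X$ only on independently chosen uniform sets of $m'$ rows and $p'$ columns, and return zero elsewhere. Each entry is computed with probability $m'p'/(mp)$, which gives the claim. $\square$

**Lemma A.4.** *Partition $[n]$ into at most $mp$ nonempty groups of sizes $n_g$, and choose numbers $w_g>0$. There is an interaction matrix $G$ with*

$$\mathbf 1^\top G\mathbf 1=\sum_gw_g,\qquad\operatorname{Tr}G=\sum_g\frac{w_g}{n_g},\qquad\sum_j\sqrt{G_{jj}}=\sum_g\sqrt{w_g},$$

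*and with the following property. A structure-aware algorithm with $r$ multiplications and error $e<\infty$ at $G$ yields operators $\Phi_g$, one for each group, such that $T_\Phi$ has a formula of length at most $r$ and*

$$\sum_gw_g\big(1-\zeta(\Phi_g)\big)\le e.$$

*Proof.* Assign distinct matrix units $E_g\in\mathbb R^{m\times p}$ to the groups. Let every term in group $g$ equal $\sqrt{w_g}\,E_g/n_g$. The three identities follow.

Take $\Psi$ from Lemma 2.2, and let $\Phi_g$ be the average of $\Psi_j$ over group $g$. Then $f_G(\Psi)=\sum_gw_g\|I-\Phi_g\|_\tau^2$, and (2) gives the inequality. Finally, substituting $a_j=a_g'/n_g$ and $b_j=b_g'$ for $j$ in group $g$ turns a formula for $T_\Psi$ into one for $T_\Phi$. $\square$

## A.4 Proof of Theorem 4.2

**Upper bound.** If $k=n$, multiply exactly. If $k=mp$, the product is a linear combination of at most $k$ terms, so a minimizer of (1) has zero error. Otherwise $k\ge n\rho/\varepsilon$, and Lemma A.3 with $(m',n',p')=(m,k,p)$ gives error at most $n\rho/(k+n\rho)\le\varepsilon$.

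**Lower bound.** Put $\theta=1-\varepsilon$ and $r=r^*(\rho,\varepsilon)$.

If $k<32$, use Lemma A.4 with one group, for which $\rho_G=1/n$. The resulting operator has $\zeta\ge\theta$. Theorem 4.1(2) and (4) give $\widetilde R(m,k,p)\le384r/\theta^2$, which suffices.

Now let $k\ge32$ and $q=\lfloor k/32\rfloor$. Since $k\le2n\rho/\varepsilon$, we have

$$\frac k{64}\le q\le\frac{n\rho}{16\varepsilon},\qquad q\le\frac n2,\qquad q+1\le mp.$$

Put $w=2\varepsilon/(1+\varepsilon)<1$. Form $q$ groups, each of size $\lfloor n/(2q)\rfloor\ge n/(4q)$ and weight $w/q$. The remaining indices number at least $n/2$, and form one further group of weight $1-w$. The matrix in Lemma A.4 satisfies $\mathbf 1^\top G\mathbf 1=1$ and

$$\rho_G\le\frac2n+\frac{4qw}n\le\frac\rho2+\frac{8q\varepsilon}n\le\rho.$$

The algorithm therefore has error at most $\varepsilon$ at $G$. By Lemma A.4,

$$\frac1q\sum_{g=1}^q\zeta(\Phi_g)\ge1-\frac\varepsilon w=\frac\theta2.$$

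Since $\zeta\le1$, the number $k'$ of these operators with $\zeta\ge\theta/4$ is at least $\theta q/4\ge\theta k/256$. Theorem 4.1(2) and (4) now give

$$\widetilde R(m,k,p)\le\frac{256}\theta\,\widetilde R(m,k',p)\le\frac{256\cdot192}{\theta^3}\,r\le\frac{50000}{\theta^3}\,r.\qquad\square$$

## A.5 Proof of Theorem 4.3

Put $\theta=n^{2s-2}$ and $v=(2s+\kappa)/3$. We assume that $n$ is large.

**Upper bounds.** Apply Lemma A.3 with the following sizes.

- If $\kappa\le s$, take $m'=p'=\lceil2n^s\rceil$ and $n'=\lceil n^\kappa\rceil$. Then $g\ge1/2$.
- If $\kappa\ge s$ and $v<1$, take $m'=n'=p'=\lceil2n^v\rceil$. Since $v\le\kappa$, we have $g\ge n^{v-\kappa}/2$.
- For any $\kappa$, take $m'=p'=\lceil n^s\rceil$ and $n'=n$. Then $g=1$.

In each case $m'p'g/n^2\ge\theta$. The respective exponents are $\omega(s,\kappa,s)$, $v\omega$ and $\omega(s,1,s)$. If $v\ge1$, then $v\omega\ge\omega(s,1,s)$, so the third choice attains the minimum in (6).

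For the lower bounds, let $r=r^*(\rho,\varepsilon)$.

**Lower bound for $\kappa\le1$.** Let $h=\lceil1/\rho\rceil$ and $q=\lfloor n/h\rfloor$, so that $n^\kappa/4\le q\le n^\kappa$. Apply Lemma A.4 to $q$ groups, each of size at least $h$ and weight $1/q$. Then $\rho_G\le\rho$, and

$$\sum_g\operatorname{rank}\Phi_g\ge\theta qn^2\ge n^{3v}/4.$$

Theorem 4.1(1) gives $r\ge n^{v\omega}/4$. This suffices when $\kappa\ge s$.

If $\kappa<s$, apply Theorem 4.1(3) to these $q$ operators. Write $n'=n^y$ and $m'p'=n^{2x}$. Then $y\le\kappa$ and $2x+y\ge3v-o(1)$. Symmetry and convexity give $\log_n(3r)\ge\omega(x,y,x)$.

Put $x_0=(3v-y)/2\le x+o(1)$. Since $y\le\kappa\le v$, the point $(s,\kappa,s)$ lies on the segment from $(x_0,y,x_0)$ to $(v,v,v)$. The latter endpoint is the average of the permutations of the former. Hence

$$\omega(s,\kappa,s)\le\omega(x_0,y,x_0)\le\omega(x,y,x)+o(1),$$

which proves the bound.

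**Lower bound for $\kappa>1$.** Put $\sigma=(n\rho-1)/(n-1)\ge\rho$ and

$$G=\sigma\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)+\frac{\mathbf 1\mathbf 1^\top}n.$$

This is the interaction matrix of $A=G^{1/2}$ and $B=e_1\mathbf 1^\top$. It has $\mathbf 1^\top G\mathbf 1=n$ and $\rho_G=\rho$.

Take $\Psi$ from Lemma 2.2. Write $\zeta_j=\zeta(\Psi_j)$, let $\bar\Psi$ and $\bar\zeta$ denote averages over $j$, and put $V=\frac1n\sum_j\|\Psi_j-\bar\Psi\|_\tau^2$. Then $f_G(\Psi)/n=\|I-\bar\Psi\|_\tau^2+\sigma V$, so

$$\theta\le2\tau(\bar\Psi)-\|\bar\Psi\|_\tau^2-\sigma V.\tag{11}$$

Let $\zeta^*$ be the $\lceil n/2\rceil$th smallest of the $\zeta_j$. At least $n/2$ indices have $\zeta_j\le\zeta^*$. One of them, say $j_0$, satisfies $\|\Psi_{j_0}-\bar\Psi\|_\tau^2\le2V$. Consequently,

$$\frac1n\sum_j\|\Psi_j-\Psi_{j_0}\|_\tau^2\le3V.$$

Let $P$ be the orthogonal projection onto the range of $\Psi_{j_0}$. The operator $(I-P)\Psi_j=(I-P)(\Psi_j-\Psi_{j_0})$ has normalized rank at most $\zeta_j$. By (2) and Cauchy–Schwarz,

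$$\tau(\bar\Psi)=\tau(P\bar\Psi)+\frac1n\sum_j\tau\big((I-P)\Psi_j\big)\le\sqrt{\zeta^*}\,\|\bar\Psi\|_\tau+\sqrt{3\bar\zeta V}.$$

Substituting in (11) and completing two squares gives

$$\theta\le\zeta^*+\frac{3\bar\zeta}\sigma.$$

If $\bar\zeta\ge\theta\sigma/6$, the ranks sum to $n^3\bar\zeta\ge n^{3v}/6$. Theorem 4.1(1) then gives $r\ge n^{v\omega}/6$.

Otherwise $\zeta^*\ge\theta/2$, so at least $n/2$ operators have rank at least $d=\lceil n^{2s}/2\rceil$. Apply Theorem 4.1(3) with $d_j=d$ for these operators and $d_j=0$ for the rest. We obtain

$$m'p'\le d,\qquad n'\le n,\qquad m'n'p'\ge\frac{nd}{2H_n^2}.$$

Thus $m'p'=n^{2s+o(1)}$ and $n'=n^{1-o(1)}$. Symmetry and convexity give $r\ge n^{\omega(s,1,s)-o(1)}$. In both cases, $r\ge n^{\eta-o(1)}$. $\square$

## A.6 Proof of Proposition 4.4

For the upper bound, choose a minimizer of (1) and sum its weighted terms with an exact formula.

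For the lower bound, consider an algorithm with finite error at $G$, and take $\Psi$ from Lemma 2.2. By Theorem 4.1(2), fewer than $k$ indices satisfy $\zeta(\Psi_j)\ge\delta$. Include them in a set $S$ of size $k$.

The Gram matrix of the operators $I-\Psi_j$ is positive semidefinite. Hence, for every diagonal $\Lambda$ with $0\preceq\Lambda\preceq G$,

$$f_G(\Psi)\ge\sum_j\Lambda_{jj}\|I-\Psi_j\|_\tau^2\ge(1-\delta)\sum_{j\notin S}\Lambda_{jj}.$$

This gives $e_r(G)\ge(1-\delta)\ell_k(G)$.

Finally, let $t$ be the sum of the $n-k$ smallest diagonal entries of $G$. Keeping the other $k$ terms with weight one gives $v_k^*(G)\le\beta t$. Taking $\Lambda=\alpha\operatorname{diag}(G)$ gives $\ell_k(G)\ge\alpha t$. $\square$

## A.7 Proof of Theorem 4.5

The products $A_{ij}B_{lj'}$ are orthonormal random variables. The mean-square error of a fixed formula is therefore the squared Euclidean distance between its coefficient tensor and $\langle m,n,p\rangle$. Fix a realization $T$ for which this is at most $(1-\theta)mnp$.

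Permuting the three matrices in the trilinear form, with transposes as needed, preserves length and distance and permutes the format. We may thus assume that the leakage condition holds for the inner index, in its natural order.

Define $\Psi_j$ by $T_{jj}(a,b)=\Psi_j(ab^\top)$. Keeping only these diagonal blocks in the squared distance, and using (2), gives

$$(1-\theta)mnp\ge mp\sum_j\|I-\Psi_j\|_\tau^2\ge mnp-\sum_j\operatorname{rank}\Psi_j.$$

Join $j$ to $j'>j$ when $T_{jj'}\ne0$. Coloring greedily from the last index to the first uses at most $\Delta+1$ colors. Some color class $S$ therefore satisfies

$$\sum_{j\in S}\operatorname{rank}\Psi_j\ge\frac{\theta\,mnp}{\Delta+1}.$$

Set the columns outside $S$ to zero. Every remaining block $T_{jj'}$ has $j\ge j'$. Replace $a_j$ by $t^ja_j$ and $b_j$ by $t^{-j}b_j$, and let $t\to0$. The limit is $\sum_{j\in S}\Psi_j(a_jb_j^\top)$, which consequently has border rank at most $r$.

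The first inequality in (7) follows from Theorem 4.1(1). The second follows from Theorem 4.1(3) and (4). $\square$

## A.8 Proof of Corollary 5.1

Let $q=\lfloor k/2\rfloor\ge k/3$.

For part 1, use Lemma A.4 with $q$ groups of weight one. The promised error is at most $q^2/k\le q/2$. The average of $\zeta(\Phi_g)$ is therefore at least $1/2$, and at least $q/4$ operators have $\zeta\ge1/4$. Apply Theorem 4.1(2) and (4).

For part 2, let the first $q$ columns of $A$ and $B$ be independent standard Gaussian vectors, and set the others to zero. This restriction does not increase length or leakage. The expected error is at most $mpq^2/k\le mpq/2$. Apply Theorem 4.5 in the format $(m,q,p)$ with $\theta=1/2$, and then (4). $\square$
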